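# Support Vector Machines with a Reject Option and an Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel classifiers that are allowed to abstain. Grandvalet, Rakotomamonjy, Keshet and Canu proved that training with the double hinge loss is strongly universally consistent. We sharpen this statement into an exact and optimal rate. When the regularization parameter is selected by a linear program on the training sample, the probability that the excess risk exceeds $\varepsilon$ is at most $\exp(-nE_P(\varepsilon)+o(n))$, for every universal kernel and every distribution $P$, with an explicit exponent $E_P(\varepsilon)$. Whenever both labels have positive posterior probability, this exponent is exact, and no universally consistent method has a larger one. No density, smoothness or margin condition is needed, and the result extends to multi-category decision problems. We also show that the selection step cannot be dropped: with the Gaussian kernel, every deterministic regularization sequence tending to zero has an exponent of order $\varepsilon^2$ on some distribution whose optimal exponent is at least of order $\varepsilon$.

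## 1 Introduction

A reject option is used when mistakes are expensive. In such applications one wants to know how likely it is that training produces a poor classifier. Grandvalet et al. (2009) designed the double hinge loss for the decision problem of Chow (1970). Building on Steinwart (2005), they showed that the risk of the resulting Support Vector Machine (SVM) tends almost surely to the Bayes risk if $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$. Their theorem does not quantify the probability of failure.

Excess risk bounds for the reject option, with fast rates under margin conditions, are given by Bartlett and Wegkamp (2008) and Yuan and Wegkamp (2010). Without assumptions, the expected excess risk can decrease arbitrarily slowly (Devroye et al., 1996). The probability of missing a *fixed* accuracy does decrease exponentially, as follows from oracle inequalities for SVMs (Steinwart & Christmann, 2008), but these do not identify the exponent. Kerkyacharian et al. (2014) find its minimax order over classes of distributions, up to constants. Hendel and Feder (2024) study distribution-dependent exponents for empirical risk minimization over VC classes with deterministic labels. Cabannes and Vigogna (2023) obtain exponential rates for SVMs under structural assumptions. Exact exponents are known in density estimation (Louani, 2000; Beirlant et al., 2001). To our knowledge, none is known for a universally consistent SVM, with or without rejection.

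We show that the double hinge SVM attains the best exponent available to any universally consistent method. The kernel, the loss and the decision rule are those of Grandvalet et al. (2009). The only change is that $\lambda_n$ becomes a lower limit for a regularization parameter chosen from the data, and we prove that a deterministic choice cannot in general achieve the same.

Section 2 describes the problem and the limit that applies to all consistent methods. Section 3 introduces the selection criterion and proves the main theorem. Section 4 explains how to compute the classifier. Section 5 compares it with deterministic regularization, and Section 6 concludes.

## 2 Problem Setting and the Best Possible Exponent

Patterns lie in a compact metric space $(\mathcal X,\rho)$, labels in $\mathcal Y=\{-1,+1\}$ and actions in $\mathcal A=\{-1,0,+1\}$, where $0$ means rejection. On an example with label $\pm1$, the cost $L(y,a)$ is zero for a correct prediction, $c_\pm$ for an error and $r_\pm$ for a rejection. These four costs are positive and satisfy $c_-r_++c_+r_-<c_-c_+$. We write $c$ for the largest cost.

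Let $\Delta$ be the set of distributions on $\mathcal Y$, identified with $[0,1]$ through the probability of $+1$. Let $J_a\subset\Delta$ be the set of distributions for which action $a$ is optimal. Chow's rule states that
$$
J_{-1}=[0,p_-],\quad J_0=[p_-,p_+],\quad J_{+1}=[p_+,1],\qquad
p_-=\frac{r_-}{c_+-r_++r_-},\quad p_+=\frac{c_--r_-}{c_--r_-+r_+},
$$
where $0<p_-<p_+<1$. The regret $\mathrm{reg}_a(p)$ is the expected cost of $a$ under $p$ minus the smallest expected cost.

A distribution $P$ on $\mathcal X\times\mathcal Y$ has marginal $\mu$ and posterior $\eta(x)\in\Delta$. We call $P$ *noisy* if, for $\mu$-almost every $x$, every label has positive probability under $\eta(x)$. No uniform lower bound is required. The excess risk of a measurable rule $d:\mathcal X\to\mathcal A$ is
$$\mathcal E_P(d)=\int \mathrm{reg}_{d(x)}(\eta(x))\,\mu(dx).$$
A method $\tilde d_n$, trained on $n$ independent examples, is *universally consistent* if $\mathcal E_P(\tilde d_n)\to0$ in probability for every $P$. It is *strongly* so if the convergence is almost sure. We write $Pg$ and $P_ng$ for the expectation and the sample mean of $g$.

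With KL denoting the Kullback–Leibler divergence, define
$$
\Phi_a(p)=\max_{q\in J_a}e^{-\mathrm{KL}(q\|p)},\qquad
I_P(d)=-\log\int\Phi_{d(x)}(\eta(x))\,\mu(dx),\qquad
E_P(\varepsilon)=\inf_{d:\ \mathcal E_P(d)>\varepsilon}I_P(d). \tag{1}
$$
The maximum in $\Phi_a(p)$ is reached at the point of $J_a$ nearest to $p$.

The number $I_P(d)$ is the divergence needed to make $d$ a Bayes rule. Suppose it is finite. Let $Q_d$ have marginal $e^{I_P(d)}\Phi_{d(x)}(\eta(x))\,\mu(dx)$, and let its posterior $q(x)$ be the maximizer defining $\Phi_{d(x)}(\eta(x))$. Then $d$ is a Bayes rule for $Q_d$, and the chain rule gives $\mathrm{KL}(Q_d\|P)=I_P(d)$. The difference in cost between $d$ and a Bayes rule for $P$ is bounded by $c$ in absolute value, and has nonpositive mean under $Q_d$. Pinsker's inequality therefore gives $\mathcal E_P(d)\le c\sqrt{2I_P(d)}$, so that
$$E_P(\varepsilon)\ge \varepsilon^2/(2c^2)\quad\text{for every }P. \tag{2}$$

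We call a set of rules *open* if it is open for the pseudometric $\mu(d\ne d')$. Examples are the sets on which the excess risk, the error rate or the rejection rate is strictly above a given level. The next bound uses the change of measure argument of Bahadur et al. (1980).

**Proposition 1.** *Let $\tilde d_n$ be universally consistent. For every noisy $P$ and every open set of rules $\mathcal D$,*
$$\liminf_{n\to\infty}\frac1n\log P^n(\tilde d_n\in\mathcal D)\ \ge\ -\inf_{d\in\mathcal D}I_P(d).$$

*Proof.* Fix $d\in\mathcal D$ and $\alpha\in(0,1)$. As $P$ is noisy, $I_P(d)$ is finite and the marginal of $Q_d$ is equivalent to $\mu$. For each action $a$, pick $q^a\in\Delta$ for which $a$ is the only optimal action. Let $Q$ have the marginal of $Q_d$ and the posterior
$$(1-\alpha_x)\,q(x)+\alpha_x\,q^{d(x)},\qquad \alpha_x=\frac{\alpha}{1+\mathrm{KL}(q^{d(x)}\|\eta(x))}>0 .$$
By convexity, $\mathrm{KL}(Q\|P)\le I_P(d)+\alpha$. Under $Q$, every action other than $d(x)$ has positive regret at almost every $x$. Consistency thus implies $\mu(\tilde d_n\neq d)\to0$ in $Q$-probability, whence $Q^n(\tilde d_n\in\mathcal D)\to1$.

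For any event $A$ with $Q^n(A)>0$, the data processing inequality gives
$$\log P^n(A)\ \ge\ -\frac{n\,\mathrm{KL}(Q\|P)+\log 2}{Q^n(A)}. \tag{3}$$
Apply this to $A=\{\tilde d_n\in\mathcal D\}$, let $n\to\infty$ and $\alpha\to0$, and optimize over $d$. $\square$

## 3 Selection Criterion

Let $H$ be the binary entropy in nats. The double hinge loss is
$$
\begin{aligned}
\ell(+1,t)&=\max\{H(p_-)-(1-p_-)t,\ H(p_+)-(1-p_+)t,\ 0\},\\
\ell(-1,t)&=\max\{H(p_+)+p_+t,\ H(p_-)+p_-t,\ 0\}.
\end{aligned}
$$
A score $t$ is converted into the action $\psi(t)$, equal to $+1$ if $t>t_+$, to $-1$ if $t<t_-$, and to $0$ otherwise, where $t_\pm=\log(p_\pm/(1-p_\pm))$. The hinges are at
$$t_1=-\frac{H(p_-)}{p_-},\qquad t_2=\frac{H(p_-)-H(p_+)}{p_+-p_-},\qquad t_3=\frac{H(p_+)}{1-p_+},$$
and $t_1<t_-<t_2<t_+<t_3$. Write $\ell(q,t)$ for the expected loss when the label has law $q$. On the four intervals delimited by the hinges, from left to right, $\ell(q,\cdot)$ has slopes
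$$-q(1-p_-),\qquad p_--q,\qquad p_+-q,\qquad (1-q)p_+ . \tag{4}$$

Only three properties of the loss enter the main proof. We state them for scores in $\mathbb R^m$, so that the proof also covers multi-category problems. Here $m=1$ and $T=[t_1,t_3]$.

- **(A1)** Each $\ell(y,\cdot)$ is nonnegative, convex and 1-Lipschitz, and $\ell(y,0)\le1$.
- **(A2)** The projection $\bar t$ of $t$ on a compact convex set $T$ satisfies $\ell(y,\bar t)\le\ell(y,t)$ and $\psi(\bar t)=\psi(t)$.
- **(A3)** If $t_0\in T$ minimizes $\ell(q,\cdot)$, then $q\in J_{\psi(t)}$ for all $t$ in a neighbourhood of $t_0$.

The first two are immediate. For (A3), the slopes (4) show that a minimizer at $t_1$, $t_2$ or $t_3$ forces $q$ into $J_{-1}$, $J_0$ or $J_{+1}$ respectively. A minimizer in $(t_1,t_2)$ forces $q=p_-\in J_{-1}\cap J_0$, and one in $(t_2,t_3)$ forces $q=p_+\in J_0\cap J_{+1}$.

Let $k$ be a continuous kernel, normalized so that $k(x,x)\le1$. We assume it is universal, meaning that its Hilbert space $\mathcal H$ is dense in $C(\mathcal X)$. The SVM solution is
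$$f_\lambda=\arg\min_{f\in\mathcal H^m}\ \frac1n\sum_{i=1}^n\ell(y_i,f(x_i))+\lambda\|f\|^2 . \tag{5}$$
Comparison with $f=0$ shows that the optimal value $V(\lambda)$ lies in $[0,1]$. In particular, $\lambda\|f_\lambda\|^2\le1$.

We rate a solution by how much its training loss could be lowered by a simple correction that sees both the pattern and the score. Let $\mathcal L$ be the set of maps $h:\mathcal X\times T\to\mathbb R^m$ whose coordinates are bounded by 1 in absolute value and are 1-Lipschitz for the metric $\rho(x,x')+|t-t'|$. The *gap* of $f$ is
$$\Gamma(f)=\sup_{h\in\mathcal L}\ \frac1n\sum_{i=1}^n\Big[\ell\big(y_i,\bar f(x_i)\big)-\ell\big(y_i,\bar f(x_i)+h(x_i,\bar f(x_i))\big)\Big]. \tag{6}$$
Given $\lambda_n\in(0,1]$, let $\hat\lambda$ be the largest minimizer of $\Gamma(f_\lambda)$ among the values $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\lambda_n$. Set $\hat f_n=f_{\hat\lambda}$ and $\hat d_n=\psi\circ\hat f_n$. The correction $h$ is not used for prediction, so $\hat d_n$ is an ordinary double hinge SVM.

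**Theorem 1.** *Let $k$ be universal, and suppose that $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

*(a) For every distribution $P$ and every set of rules $\mathcal D$,*
$$\limsup_{n\to\infty}\frac1n\log P^n(\hat d_n\in\mathcal D)\ \le\ -\inf_{d\in\mathcal D}I_P(d),$$
*with outer probability if the event is not measurable. In particular, $\hat d_n$ is strongly universally consistent.*

*(b) If $P$ is noisy and $\mathcal D$ is open, the limit exists and equality holds. In particular, for every $\varepsilon>0$,*
$$\lim_{n\to\infty}\frac1n\log P^n\big(\mathcal E_P(\hat d_n)>\varepsilon\big)=-E_P(\varepsilon),$$
*and no universally consistent method achieves a smaller value, even along a subsequence.*

*Proof.* We first show that the selected gap is small on every sample. We then construct a single correction under which a small gap is exponentially unlikely for a poor rule, and make this bound uniform over $\mathcal H^m$.

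*Step 1: the gap vanishes on all samples.* Let $\tau_n$ be the supremum of $\Gamma(\hat f_n)$ over all samples of size $n$. We claim that $\tau_n\to0$.

Fix an integer $N$ and let $\delta=1/N$. We define powers of two $1=\lambda^{(0)}>\dots>\lambda^{(N)}$ that depend neither on $n$ nor on the sample. Given $\lambda^{(j)}$, consider the functions
$$x\mapsto \bar f(x)+h(x,\bar f(x)),\qquad \lambda^{(j)}\|f\|^2\le1,\quad h\in\mathcal L .$$
They are uniformly bounded, and they are equicontinuous because $|f(x)-f(x')|\le\|f\|\,\|k(x,\cdot)-k(x',\cdot)\|$. By the Arzelà–Ascoli theorem and universality, some finite set $\mathcal G_j\subset\mathcal H^m$ approximates each of them uniformly within $\delta$. Choose $\lambda^{(j+1)}<\lambda^{(j)}$ with $\lambda^{(j+1)}\|g\|^2\le\delta$ for all $g\in\mathcal G_j$.

Now take any sample. Since $V$ takes values in $[0,1]$, there is $j<N$ with $V(\lambda^{(j)})\le V(\lambda^{(j+1)})+\delta$. Let $f=f_{\lambda^{(j)}}$ and $h\in\mathcal L$, and let $g\in\mathcal G_j$ approximate $\bar f+h(\cdot,\bar f)$. Writing $P_n\ell(\cdot)$ for the training loss, (A1) and (A2) give
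$$P_n\ell(\bar f)\le V(\lambda^{(j)})\le V(\lambda^{(j+1)})+\delta\le P_n\ell(g)+2\delta\le P_n\ell\big(\bar f+h(\cdot,\bar f)\big)+3\delta .$$
Hence $\tau_n\le3\delta$ as soon as $\lambda_n\le\lambda^{(N)}$.

*Step 2: one correction tests all rules.* Fix $P$ and $\delta>0$. We construct $\theta\ge1$ and $h\in\mathcal L$ such that the function
$$U(x,y,t)=\theta\big[\ell(y,\bar t+h(x,\bar t))-\ell(y,\bar t)\big]$$
satisfies, with $U_f(x,y)=U(x,y,f(x))$,
$$Pe^{U_f}\le e^{-I_P(\psi\circ f)}+\delta\quad\text{for every measurable }f. \tag{7}$$

For $p\in\Delta$, $t\in T$, $v\in\mathbb R^m$ and $\theta\ge1$, put
$$u_y(t,v,\theta)=\theta[\ell(y,t+v/\theta)-\ell(y,t)],\qquad \Psi(p,t,v,\theta)=\sum_y p_y\,e^{u_y(t,v,\theta)} .$$
By (A1), $u_y$ is jointly convex in $(v,\theta)$, nonincreasing in $\theta$ and 1-Lipschitz in $v$, with $|u_y|\le|v|$.

We first show that every $(p_0,t_0)\in\Delta\times T$ has a neighbourhood on which a single pair $(v,\theta)$ achieves
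$$\Psi(p,t,v,\theta)\le\Phi_{\psi(t)}(p)+\delta/2 . \tag{8}$$
Let $\iota=\inf_{v,\theta}\Psi(p_0,t_0,v,\theta)$. If $\iota=0$, continuity of $\Psi$ suffices. Otherwise, use the Gibbs variational formula
$$\log\Psi(p_0,t_0,v,\theta)=\max_{q\ll p_0}\Big\{\theta[\ell(q,t_0+v/\theta)-\ell(q,t_0)]-\mathrm{KL}(q\|p_0)\Big\}.$$
The expression in braces is continuous, convex in $(v,\theta)$ and concave in $q$, and $q$ ranges over a compact convex set. By the minimax theorem (Sion, 1958), the infimum and the maximum can be exchanged. So some $q\ll p_0$ satisfies
$$\log\iota=\inf_{v,\theta}\theta[\ell(q,t_0+v/\theta)-\ell(q,t_0)]-\mathrm{KL}(q\|p_0).$$
This infimum is $0$ if $t_0$ minimizes $\ell(q,\cdot)$, and $-\infty$ otherwise. As $\iota>0$, the first case holds and $\iota=e^{-\mathrm{KL}(q\|p_0)}$. By (A3), $\Phi_{\psi(t)}(p)\ge e^{-\mathrm{KL}(q\|p)}$ for $t$ near $t_0$, and the right side tends to $\iota$ as $p\to p_0$. Any pair with $\Psi(p_0,t_0,v,\theta)<\iota+\delta/2$ therefore gives (8) near $(p_0,t_0)$.

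Cover $\Delta\times T$ by finitely many such open neighbourhoods, with pairs $(v_i,\theta_i)$. Take a Lipschitz partition of unity $(\chi_i)$ subordinate to the cover, and set $v(p,t)=\sum_i\chi_i(p,t)v_i$. Since $\Psi$ is convex in $v$ and nonincreasing in $\theta$, inequality (8) holds on all of $\Delta\times T$ with $v=v(p,t)$ and any $\theta\ge\max_i\theta_i$.

The posterior $\eta$ can be approximated in $L^1(\mu)$ by Lipschitz maps $\tilde\eta:\mathcal X\to\Delta$. Replacing $v(\eta(x),t)$ by $v(\tilde\eta(x),t)$ changes $\Psi(\eta(x),t,\cdot,\theta)$ by at most
$$e^{\max_i|v_i|}\,\mathrm{Lip}(v)\,|\tilde\eta(x)-\eta(x)|,$$
whatever $t$ and $\theta$ are. Choose $\tilde\eta$ so that the integral of this bound is at most $\delta/2$. Then choose $\theta\ge\max_i\theta_i$ so large that $h(x,t)=v(\tilde\eta(x),t)/\theta$ belongs to $\mathcal L$. Integrating (8) at $p=\eta(x)$ and $t=\bar f(x)$ proves (7).

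*Step 3: a uniform deviation bound.* Let $U$ be any measurable function with $|U|\le B$ that is $K$-Lipschitz in $t$. Put $Z(f)=P_nU_f-\log Pe^{U_f}$ and $C=K\sqrt m\,(1+e^{2B})$. We claim that, for all $\sigma>0$ and $s\in\mathbb R$,
$$P^n\Big(\exists f\in\mathcal H^m:\ Z(f)>s+C\sigma+\frac{\|f\|^2}{2n\sigma^2}\Big)\le e^{-ns}. \tag{9}$$
The space $\mathcal H^m$ is separable and $Z$ is continuous. The event in (9) is thus an increasing union of the corresponding events for finite-dimensional subspaces, and it suffices to treat one such subspace.

Let $G$ be a standard Gaussian element of that subspace, so that $\mathrm E|G(x)|^2\le m\,k(x,x)\le m$. Let $\pi_f$ be the law of $f+\sigma G$. For fixed $g$, the variable $e^{nZ(g)}$ has mean one. By Fubini's theorem and Markov's inequality, $\int e^{nZ}d\pi_0\le e^{ns}$ with probability at least $1-e^{-ns}$. On this event, the Gibbs inequality gives, for all $f$ in the subspace,
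$$\int Z\,d\pi_f\le s+\frac{\mathrm{KL}(\pi_f\|\pi_0)}{n}=s+\frac{\|f\|^2}{2n\sigma^2}.$$
Moreover, $|Z(f+\sigma G)-Z(f)|\le K\sigma\,(P_n|G|+e^{2B}P|G|)$, and the mean of this bound over $G$ is at most $C\sigma$. This proves (9).

For $z\in\mathbb R$, take $\sigma_n=(n\lambda_n)^{-1/3}\to0$ and $s=z-(C+1)\sigma_n$ in (9). We obtain
$$P^n\big(\exists f:\ \lambda_n\|f\|^2\le1,\ Z(f)\ge z\big)\le \exp\big(-nz+(C+1)\,n\sigma_n\big). \tag{10}$$

*Step 4: conclusion.* Let $I=\inf_{\mathcal D}I_P$, and take $U$ from Step 2, which is bounded and Lipschitz in $t$. On every sample we have $\lambda_n\|\hat f_n\|^2\le1$ and, by (6), $P_nU_{\hat f_n}\ge-\theta\tau_n$. If $\hat d_n\in\mathcal D$, then (7) gives
$$Z(\hat f_n)\ge-\log(e^{-I}+\delta)-\theta\tau_n .$$
By (10) and Step 1, $\limsup_n\frac1n\log P^n(\hat d_n\in\mathcal D)\le\log(e^{-I}+\delta)$. Letting $\delta\to0$ proves the inequality in (a). Strong consistency follows from (2) and the Borel–Cantelli lemma. Proposition 1 then applies to $\hat d_n$, as it does to any consistent competitor, and gives (b). $\square$

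Some noise is necessary in (b). If all labels are $+1$, a method that predicts $+1$ until it has seen a negative example never fails. Such an advantage is destroyed by arbitrarily little label noise, however. Let $P_\alpha$ be obtained from any $P$ by redrawing the label uniformly with probability $\alpha$. Then $I_{P_\alpha}(d)\le I_P(d)-\log(1-\alpha)$ and $\mathcal E_{P_\alpha}(d)\to\mathcal E_P(d)$ as $\alpha\to0$, so $\limsup_{\alpha\to0}E_{P_\alpha}(\varepsilon)\le E_P(\varepsilon)$. Hence, for *every* $P$, no universally consistent method guarantees a common exponent larger than $E_P(\varepsilon)$ on a total variation neighbourhood of $P$.

**Note on Other Decision Problems.** The proofs of Proposition 1 and Theorem 1 apply as written to any finite $\mathcal Y$ and $\mathcal A$ with nonnegative costs, provided (A1)–(A3) hold and each action is the only optimal one for some posterior. This includes the standard SVM, with $T=[-1,1]$.

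Every such decision problem, including multi-category classification with rejection, has a suitable loss. Take $T=\Delta\subset\mathbb R^{|\mathcal Y|}$, with vertices $e_y$, and $\ell(y,t)=\phi(|t-e_y|)$, where $\phi(r)=r^2/4$ for $r\le2$ and $\phi(r)=r-1$ otherwise. Let $\psi(t)$ be the first optimal action for $\bar t$. Then (A1) and (A2) are clear. Property (A3) holds because $q$ is the only minimizer of $\ell(q,\cdot)$ in $T$ and the finitely many sets $J_a$ are closed.

**Note on Close Relatives.** The criterion (6) is a variant of the post-processing gap of Błasiok et al. (2023). The pigeonhole argument in Step 1 follows Błasiok et al. (2024), who show that loss minimizers are multicalibrated for all but a few network sizes. Step 3 is a standard PAC-Bayesian argument (Langford & Shawe-Taylor, 2003; Zhang, 2006). Clipping is a known way to weaken conditions on $\lambda_n$ (Steinwart & Christmann, 2008), and we claim no novelty for that weakening. The new ingredient is Step 2, which turns a small gap into the exact rate $I_P$.

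## 4 SVMs with Gap Selection

This section shows that the selection step requires only linear programming.

### 4.1 Optimization Problem

Problem (5) is the quadratic program of Grandvalet et al. (2009), with their constant $C$ set to $1/(2n\lambda)$ and, as in their consistency theorem, without offset. Given its solution $f$, put $s_i=\bar f(x_i)$ and consider
$$
\begin{cases}
\displaystyle\max_{\mathbf h,\boldsymbol\xi} & \displaystyle\frac1n\sum_{i=1}^n\big(\ell(y_i,s_i)-\xi_i\big)\\[2mm]
\text{s.t.} & \xi_i\ge\ell(y_i,s_i+h_i),\quad -1\le h_i\le1, & i=1,\dots,n,\\
& h_i-h_j\le\rho(x_i,x_j)+|s_i-s_j|, & i,j=1,\dots,n .
\end{cases}\tag{11}
$$
Each constraint on $\xi_i$ amounts to three linear inequalities, so (11) is a linear program in $2n$ variables.

### 4.2 Solving the Problem

The procedure visits a geometric grid along the regularization path and uses no validation set.

---
**Algorithm 1** Double hinge SVM with gap selection

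**input** the sample, $p_-$, $p_+$ and the lower limit $\lambda_n$

1. For each $\lambda=1,\frac12,\frac14,\dots$ with $\lambda\ge\lambda_n$, compute $f_\lambda$ from (5), then solve (11).
2. Let $\hat\lambda$ be the largest $\lambda$ for which the value of (11) is minimal.

**output** $f_{\hat\lambda}$

---

**Theorem 2.** *Algorithm 1 returns $\hat f_n$ after at most $1+\log_2(1/\lambda_n)$ quadratic programs and as many linear programs. Under the conditions of Theorem 1, this number is $O(\log n)$.*

*Proof.* We need only check that the value of (11) is $\Gamma(f)$. Each $h\in\mathcal L$ gives a feasible vector $h_i=h(x_i,s_i)$. Conversely, a feasible vector is interpolated by $\min_i\{h_i+\rho(x,x_i)+|t-s_i|\}$, whose truncation to $[-1,1]$ belongs to $\mathcal L$. $\square$

## 5 Comparison with Deterministic Regularization

Let $d_n=\psi\circ f_{\lambda_n}$ be the double hinge classifier of Grandvalet et al. (2009), with a deterministic sequence $\lambda_n$. Part (a) below is a bound of standard type, which contains their consistency theorem. Part (b) shows that its order cannot be improved, even on distributions where Algorithm 1 does much better.

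**Theorem 3.** *There are positive constants $c_0,c_1,c_2,\varepsilon_0$, depending only on the costs, with the following properties.*

*(a) Under the conditions of Theorem 1, for every $P$ and $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac1n\log P^n(\mathcal E_P(d_n)>\varepsilon)\le-c_0\varepsilon^2 .$$

*(b) Let $\mathcal X$ be a compact subset of a Euclidean space that contains a segment of positive length, and let $k$ be a Gaussian kernel. For every positive sequence $\lambda_n\to0$, there is a noisy $P$ such that, for all $0<\varepsilon<\varepsilon_0$,*
$$E_P(\varepsilon)\ge c_1\varepsilon\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\log P^n(\mathcal E_P(d_n)>\varepsilon)\ge-c_2\varepsilon^2 .$$

*Proof of (a).* Let $t\in T$, and let $q$ be at distance $r$ from $J_{\psi(t)}$. Then $\mathrm{reg}_{\psi(t)}(q)\le2cr$. By (4), $\ell(q,t)-\min\ell(q,\cdot)$ is at least $r$ times the smallest spacing of $t_1<t_-<t_2<t_+<t_3$. It is therefore at least $a\,\mathrm{reg}_{\psi(t)}(q)$ for a constant $a>0$.

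Let $t^*(x)\in T$ be a measurable minimizer of $\ell(\eta(x),\cdot)$. Given $\delta>0$, universality provides $g\in\mathcal H$ with $\sup|g-\bar g|\le\delta$ and $\int|\bar g-t^*|\,d\mu\le\delta$. Put $b=t_3-t_1$, $\theta=a\varepsilon/b^2$ and $U(x,y,t)=\theta[\ell(y,\bar g(x))-\ell(y,\bar t)]$.

For $f=f_{\lambda_n}$, comparison with $g$ in (5) gives $P_nU_f\ge-\theta(\delta+\lambda_n\|g\|^2)$. If $\mathcal E_P(d_n)>\varepsilon$, Hoeffding's lemma gives $\log Pe^{U_f}\le\theta(\delta-a\varepsilon)+\theta^2b^2/2$. Apply (10) and let $\delta\to0$ to obtain the claim with $c_0=a^2/(2b^2)$. $\square$

*Proof of (b).* We build a distribution on which, for infinitely many $n$, the SVM cannot fit fine structure in one region without reproducing it in another.

All data will lie on the segment. After rescaling and shortening it, we may assume that $\mathcal X$ is an interval of length at most 1 and that $k(x,x')=e^{-(x-x')^2/2}$. Then $|f(x)-f(x')|\le\|f\|\,|x-x'|$ for $f\in\mathcal H$.

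*Step 1: functions with many common zeros are nearly proportional.* Let $S\subset\mathcal X$ have $M\ge4$ points. We show that there is $u\in\mathcal H$, with $\|u\|^2\le e$ and simple zeros on $S$, such that every $f\in\mathcal H$ vanishing on $S$ satisfies, for some real $\beta$,
$$|f(x)-\beta u(x)|\le5M^{-1/2}\|f\|\,|u(x)|\qquad(x\in\mathcal X). \tag{12}$$

Translate so that the points of $S$ sum to zero. Then $\mathcal X\subset[-1,1]$. The space $\mathcal H$ consists of the functions $f(x)=e^{-x^2/2}F(x)$, where $F(z)=\sum_ia_iz^i$ has real coefficients and
$$\|f\|^2=\sum_ia_i^2\,i!=\frac1\pi\int_{\mathbb C}|F(z)|^2e^{-|z|^2}\,dA(z)<\infty$$
(Steinwart et al., 2006). Let $\omega(z)=\prod_{x\in S}(z-x)$ and $u(x)=e^{-x^2/2}\omega(x)/\sqrt{M!}$. The arithmetic–geometric mean inequality gives $|\omega(z)|^2\le(|z|^2+1)^M$, so
$$\|u\|^2\le\frac1{M!}\int_0^\infty(s+1)^Me^{-s}ds\le e .$$
For $|\zeta|\le1/2$ we have $\log|1-\zeta|\ge-\mathrm{Re}\,\zeta-|\zeta|^2$. Summing over $\zeta=x/z$, $x\in S$, gives $|\omega(z)|\ge|z|^M/e$ whenever $|z|^2\ge M$.

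If $f$ vanishes on $S$, then $f=uG$ with $G(z)=\sum_ig_iz^i$ entire. Integrating over $|z|^2\ge M$ yields
$$\|f\|^2\ge\frac1{e^2M!}\sum_ig_i^2\int_M^\infty s^{M+i}e^{-s}ds\ge\frac1{2e^2}\sum_ig_i^2M^i ,$$
because the median of the Gamma law with shape $M+1$ exceeds $M$. For $|x|\le1$, the Cauchy–Schwarz inequality now gives $|G(x)-g_0|\le\sqrt2\,e\,\|f\|/\sqrt{M-1}$. This proves (12) with $\beta=g_0$.

*Step 2: the distribution.* Let $\gamma=\min\{(p_+-p_-)/2,\ p_+(1-p_+)/3\}$. Let $(w_j)_{j\ge2}$ be a sequence in $\{\frac12,\frac14,\dots\}$ that takes each of these values infinitely often.

At level $j\ge2$ there will be $2^j$ disjoint closed subintervals of $\mathcal X$, called cells, with common radius $\delta_j$ and set of centres $S_j$. Level 2 has four cells of mass $1/4$, two of type A and two of type B. A level-$j$ cell centred at $x$ contains two cells of level $j+1$, both of its own type. One is centred at $x$. The other, its *satellite*, is centred at a point $x'$ to be chosen. The satellite receives a fraction $1/2$ of the mass for type A and $w_j$ for type B, and the first cell keeps the rest. The radii will tend to zero, so these masses define a measure $\mu$.

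Let $P$ have marginal $\mu$, with $\eta=p_+$ on type A and $\eta=p_++\gamma$ on type B. Define $Q_j$ by changing the posterior on type A only. It becomes $p_+-4\gamma w_j$ on the satellite cells of level $j+1$, and $p_++4\gamma w_j$ on the other cells of that level. Bounding KL by the chi-square divergence gives
$$\mathrm{KL}(Q_j\|P)\le\frac{(4\gamma w_j)^2}{2p_+(1-p_+)}\le w_j^2 . \tag{13}$$

Call a sample *$j$-typical* if the frequency of every pair (cell of level $j+1$, label) is within a factor $1\pm1/j$ of its $Q_j$-probability. These probabilities do not depend on the positions of the cells. Let $b_j>0$ be the smallest of them. Choose $K_j\ge t_3$ such that $\max_y\ell(y,t)\le2/b_j+1$ implies $|t|\le K_j$.

We now place level $j+1$, given level $j$. Let $W_j$ be the span of the functions $k(x,\cdot)$, $x\in S_j$. Their Gram matrix is invertible, so there is $D_j$ such that $\|g\|\le D_j$ whenever $g\in W_j$ and $\max_{S_j}|g|\le K_j$. Take $u$ from Step 1, with $S=S_j$ and $M=2^j$. Choose $n_j$, larger than the previous sample sizes, such that with $\lambda=\lambda_{n_j}$:

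1. $\lambda D_j^2\le1/j$;
2. each $x\in S_j$ has a point $x'$ with $|x'-x|<\min\{\delta_j/2,\ 1/(jD_j)\}$ and $u(x')=M^{1/4}\sqrt\lambda$;
3. a sample of size $n_j$ from $Q_j$ is $j$-typical with probability at least $1-1/j$.

The second condition can be met because the zeros of $u$ are simple and $\lambda_n\to0$. Finally, take $\delta_{j+1}\le\min\{\delta_j/2,\sqrt\lambda/j\}$, small enough that the new cells are disjoint.

*Step 3: the SVM on typical samples.* Fix $w\in\{\frac12,\frac14,\dots\}$ and let $j\to\infty$ along the indices with $w_j=w$. Let $f=f_\lambda$ be trained on a $j$-typical sample of size $n_j$. All $o(1)$ terms below are uniform over such samples and over $x\in S_j$.

Any $g$ with $\lambda\|g\|^2\le1$ stays within $1/j$ of its central value on each cell of level $j+1$. The training loss of $f$ is at most 1, so $\ell(y,f(x))\le2/b_j+1$ for both labels and all $x\in S_j$. Hence $|f|\le K_j$ on $S_j$.

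The projection of $f$ on $W_j$ agrees with $f$ on $S_j$. It thus has norm at most $D_j$, and changes by at most $1/j$ from $x$ to $x'$. The remainder vanishes on $S_j$ and has norm at most $\lambda^{-1/2}$. By (12), there is a number $\beta'$, independent of $x$, such that
$$|f(x')-f(x)-\beta'|\le1/j+5M^{-1/4}=o(1)\qquad(x\in S_j). \tag{14}$$

Let $g^\circ\in W_j$ equal $t_3$ on $S_j$, and set $f^\circ=g^\circ-(t_3-t_2)\,u/(M^{1/4}\sqrt\lambda)$. Then
$$\lambda\|f^\circ\|^2\le 1/j+e\,(t_3-t_2)^2M^{-1/2}=o(1),\qquad f^\circ(x)=t_3,\qquad f^\circ(x')=t_2+o(1).$$
Let $F(g)$ be the expected loss of $g$ under $Q_j$ when each pattern is moved to the centre of its cell of level $j+1$. If $\lambda\|g\|^2\le1$, typicality gives $|P_{n_j}\ell(g)-F(g)|\le(F(g)+1)/j$. Comparing $f$ with $f^\circ$ in (5), we obtain
$$F(f)\le F(f^\circ)+o(1). \tag{15}$$

Put $\nu=2\gamma w\le\gamma$ and
$$
\begin{aligned}
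F_A(s,s')&=\tfrac12\ell(p_++2\nu,s)+\tfrac12\ell(p_+-2\nu,s')-\nu(s'-s),\\
F_B(s,s')&=(1-w)\,\ell(p_++\gamma,s)+w\,\ell(p_++\gamma,s')+\nu(s'-s).
\end{aligned}
$$
Let $\langle\cdot\rangle_A$ and $\langle\cdot\rangle_B$ denote mass-weighted averages over the points of $S_j$ of each type. By (14), the linear terms cancel up to $o(1)$, so
$$
\begin{aligned}
F(f)&=\tfrac12\big\langle F_A(f(x),f(x'))\big\rangle_A+\tfrac12\big\langle F_B(f(x),f(x'))\big\rangle_B+o(1),\\
F(f^\circ)&=\tfrac12F_A(t_3,t_2)+\tfrac12F_B(t_3,t_2)+o(1).
\end{aligned}
$$
Each of $F_A$ and $F_B$ is a convex function of $s$ plus a convex function of $s'$. Their slopes follow from (4):

- $F_A$ has slope zero in each variable on $(t_2,t_3)$.
- In $s$, $F_B$ has negative slope on $(t_2,t_3)$, and slope $(1-w)(1-p_+-\gamma)p_+-\nu\ge0$ beyond $t_3$.
- In $s'$, $F_B$ has slope $w(\gamma-p_++p_-)\le0$ on $(t_1,t_2)$, and slope $w\gamma$ on $(t_2,t_3)$.

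Thus, for all $s$ and $s'$,
$$F_A(s,s')\ge F_A(t_3,t_2),\qquad F_B(s,s')\ge F_B(t_3,t_2)+w\gamma\,(s'-t_2)_+ .$$
With (15), this gives $\langle(f(x')-t_2)_+\rangle_B=o(1)$. The type B satellite cells have total mass $w/2$. Since $t_2<t_+$, we have $f\le t_+$ on these cells, except for a set of mass $o(1)$. The decision there is not $+1$, so its regret is at least
$$\kappa=\min\{\mathrm{reg}_0(p_++\gamma),\ \mathrm{reg}_{-1}(p_++\gamma)\}>0 .$$
Therefore $\mathcal E_P(d_{n_j})\ge\kappa w/2-o(1)$ on typical samples.

*Step 4: the two exponents.* For $0<\varepsilon<\varepsilon_0=\kappa/4$, choose $w$ with $\kappa w/4\le\varepsilon<\kappa w/2$. Step 3 shows that $Q_j^{n_j}(\mathcal E_P(d_{n_j})>\varepsilon)\to1$ along the indices with $w_j=w$. By (3) and (13),
$$\limsup_{n\to\infty}\frac1n\log P^n(\mathcal E_P(d_n)>\varepsilon)\ge-w^2\ge-16\,\varepsilon^2/\kappa^2 .$$
Finally, let $c_1>0$ be the minimum of $(1-\Phi_a(p))/\mathrm{reg}_a(p)$ over $p\in\{p_+,p_++\gamma\}$ and the actions $a$ with $p\notin J_a$. Every rule $d$ satisfies
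$$I_P(d)\ge\int\big(1-\Phi_{d(x)}(\eta(x))\big)\,\mu(dx)\ge c_1\,\mathcal E_P(d),$$
so $E_P(\varepsilon)\ge c_1\varepsilon$. $\square$

## 6 Conclusion

The consistency theorem for the double hinge SVM can be strengthened to an optimality theorem. After a logarithmic number of trainings, one obtains a classifier whose probability of missing a fixed accuracy decreases as fast as universal consistency allows. This holds simultaneously for all noisy distributions and all accuracies, and the exponent does not depend on the kernel. With deterministic regularization and the Gaussian kernel, the exponent can be smaller by an unbounded factor.

These results are asymptotic. The $o(n)$ term depends on the distribution and the kernel, and we make no claim about small samples. It remains open whether cross-validation attains the same exponent, and for which kernels a deterministic sequence suffices.
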